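\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\CC}{\ensuremath{\mathsf{CLIQUE}}\xspace}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\GC}{\ensuremath{\mathsf{GlobalCongestion}}\xspace}
\newcommand{\dil}{\ensuremath{\mathsf{dilation}}\xspace}
\newcommand{\Keep}{\mathrm{Keep}}
\newcommand{\Open}{\mathrm{Open}}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Black-Box Scheduling in the Congested Clique\\ Has Overhead $\Theta(\log\log\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

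\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost of black-box scheduling in the \CC model for $t=\poly n$ jobs of polynomial length whose inputs and outputs have $O(n\log n)$ bits per node. Censor-Hillel, Maus and Polosukhin scheduled such jobs in $O(t+\GC+\dil\cdot\log n)$ rounds. Here \dil is the length of the longest job and \GC is the total number of messages divided by $n^2$.

First, for every integer $1\le k\le\log\log\log n$, we give a randomized algorithm that with high probability takes
$O\big(k\,(t+\GC)+k(\log\log n)^{1/k}\,\dil\big)$
rounds. It needs no bound on the memory of the jobs and no advance knowledge of their communication.

Second, we prove a matching lower bound for black-box schedulers. These may copy and migrate nodes freely, but they do not code or compress messages, and they learn how a job communicates only by running it. If such a scheduler always takes at most $\alpha(t+\GC)+\beta\cdot\dil$ rounds with probability $1/2$, for integers $1\le\alpha\le\beta$, then $\beta>\frac{\alpha}{10}(\log\log n)^{1/(80\alpha)}$.

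Hence no black-box scheduler achieves $O(t+\GC+\dil)$ rounds, and the best possible factor over this bound is $\Theta(\log\log\log n)$.
\end{abstract}

\section{Introduction}

A parallel system with a long queue of jobs would like to run them together at the speed that their total traffic and their individual lengths permit. It has to do so without understanding the jobs, and without knowing which of their parts will be busy next. We ask how much time this ignorance costs.

For packets that travel along known paths, Leighton, Maggs and Rao \cite{LMR94} showed that congestion and dilation determine the length of the best schedule up to a constant factor. For general distributed algorithms in the \CONGEST model, Ghaffari \cite{Gha15} showed that a roughly logarithmic factor on the dilation is both sufficient and necessary.

Censor-Hillel, Maus and Polosukhin \cite{CMP21} brought the question to the \CC model \cite{LPPP05}, in which $n$ machines exchange $O(\log n)$-bit messages between all pairs in each round. A \emph{job} is a protocol for $n$ \emph{nodes} together with an input. Because any machine may simulate any node, the relevant congestion is \GC, the number of all messages divided by $n^2$. They obtained $O(\GC+\dil)$ rounds for $t$ jobs whose node states have $O(n/t)$ words and determine the number of incoming messages. In that case nodes can be moved in every round. For \emph{I/O efficient} jobs, which have $O(n\log n)$ bits of input and output per node and arbitrary memory, they placed the nodes at random and obtained $O(t+\GC+\dil\cdot\log n)$ rounds. The term $t$ pays for moving inputs and outputs.

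This leaves open whether I/O efficient jobs can be scheduled in $O(t+\GC+\dil)$ rounds. We show that a black-box scheduler cannot do this, and we determine how close it can get.

\subsection{Our Contributions}

\paragraph{Scheduling through replication.}
A node that has received many messages is too expensive to move at the moment it becomes busy. We therefore keep several copies of it, most of which may lag behind. Section~\ref{sec:upper} proves the following.

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
For every integer $1\le k\le\log\log\log n$, there is a randomized algorithm in the \CC model that schedules $t=\poly n$ I/O efficient jobs with $\dil=\poly n$ in
\[
O\big(k\cdot(t+\GC)+k(\log\log n)^{1/k}\cdot\dil\big)
\]
rounds, w.h.p. It knows neither \GC nor \dil.
\end{restatable}

For constant $k$, the factor $\log n$ of \cite{CMP21} drops to an arbitrarily small power of $\log\log n$. For the largest $k$, the bound is $O((t+\GC+\dil)\log\log\log n)$.

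Every node has $O(k)$ copies on random machines. The few nodes that overloaded machines cannot follow form a sparse random hypergraph, whose components have $O(\log n)$ edges. A rank rule divides these edges into $O(\log\log n)$ layers, so that a machine is responsible for one edge per layer. We then rebalance components at $k$ granularities of rank. An edge gives up one copy per granularity, and a machine is left with $O(k(\log\log n)^{1/k})$ edges. Much of the work goes into restoring the copies that were given up, in time for their next use.

\paragraph{A matching lower bound.}
A scheduler is \emph{black-box} if it treats inputs and messages as opaque words, runs a node only on a machine that has everything the node has received, and learns the communication pattern only by running the jobs (Definition~\ref{def:bb}). It may be randomized and centrally controlled, and it may copy and migrate nodes at any time. The randomized algorithms of \cite{CMP21} are black-box, and so is ours on deterministic jobs. Section~\ref{sec:lower} proves the following.

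\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Let $n$ be sufficiently large and let $1\le\alpha\le\beta$ be integers, which may depend on $n$. Suppose that a black-box scheduler completes every set of $t\le n$ deterministic I/O efficient jobs with $\dil\le n$ within $\alpha(t+\GC)+\beta\cdot\dil$ rounds, with probability at least $1/2$. Then
\[
\beta>\frac{\alpha}{10}\,(\log\log n)^{1/(80\alpha)}.
\]
\end{restatable}

Thus the trade-off in Theorem~\ref{thm:upper} is optimal up to constant factors and the constant in the exponent. Setting $\alpha=\beta$ gives our main conclusion.

\begin{corollary}
For polynomially many deterministic I/O efficient jobs of polynomial length, the least $\gamma$ for which a randomized black-box scheduler achieves $\gamma\cdot(t+\GC+\dil)$ rounds is $\Theta(\log\log\log n)$.
\end{corollary}

The hard jobs first make all nodes expensive to move, and then wake up random nodes on many time scales. The scheduler can afford only $O(\alpha)$ copies of a typical node, and a machine can follow only $O(\beta)$ busy nodes at a time. We show that, wherever the copies are placed, some busy node loses all of them.

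\paragraph{Applications.}
For every fixed $\epsilon>0$, we solve $t=\poly n$ instances of maximal independent set (MIS) in $O(t+\log\log\Delta\cdot(\log\log n)^\epsilon)$ rounds, w.h.p., where $\Delta$ is the maximum degree. The bound in \cite{CMP21} is $O(t+\log\log\Delta\cdot\log n)$. Section~\ref{sec:apps} gives this and a similar improvement for pointer jumping.

\subsection{Related Work}

The closest work is \cite{CMP21}. We know of no published improvement of its bound for I/O efficient jobs, and of no earlier super-constant lower bound on the overhead when nodes may migrate. We use its formulation of the problem and its idea of placing nodes at random.

Using several random locations per item goes back to Karp, Luby and Meyer auf der Heide \cite{KLM96} and to Azar, Broder, Karlin and Upfal \cite{ABKU99}. If each item must commit to one of $d$ locations on arrival, the maximum load is $\Omega((\log\log n)/d)$, as shown by V\"ocking \cite{Voc03}. We do better by committing gradually. Our witness trees follow \cite{CFM98,Voc03}. Czumaj, Meyer auf der Heide and Stemann \cite{CMS00} simulate shared memory with delay $O(\log\log\log n\cdot\log^* n)$, and Agrawal, Kuszmaul, Wang and Zhao \cite{AKWZ24} balance repeated requests to replicated data. In those settings a copy does not have to work through the requests that it missed. In ours it does, and this is the source of the lower bound.

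Orienting a growing forest by component size or rank is a known technique; see Bender, Kopelowitz, Kuszmaul, Porat and Stein \cite{BKK21}, who trade out-degree against flips per insertion. Rebuilding at $k$ granularities is in the spirit of Bentley and Saxe \cite{BS80}. Our lower bound borrows the idea of passing to a homogeneous subfamily from F\"uredi \cite{Fur83}, and the idea of describing a large set by a small fingerprint from the container method \cite{BMS15,ST15}. We prove the versions that we need.

\section{Preliminaries}

\paragraph{The \CC Model.}
The machines $p_0,\dots,p_{n-1}$ work in synchronous rounds. In a round each machine computes locally, with no limit on time or memory, and then sends one \emph{word} of $O(\log n)$ bits to each machine. Logarithms are in base $2$, and $n$ is sufficiently large. An event holds \emph{w.h.p.} if it has probability at least $1-n^{-c}$ for a constant $c$ of our choice.

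\paragraph{Routing in the \CC Model.}
\begin{claim}[\cite{Len13}; see also \cite{CMP21}]\label{cl:route}
If each machine is the source and the destination of at most $X$ words, for a known $X$, then all words can be delivered in $O(\lceil X/n\rceil)$ rounds. Sorting $n$ words per machine takes $O(1)$ rounds, and so does making $O(n)$ words in total known to all machines.
\end{claim}

\paragraph{The Scheduling Problem.}
Job $j$ has nodes $v_{0,j},\dots,v_{n-1,j}$. In each of its rounds, a node sends and receives $O(n)$ one-word messages. The input of $v_{i,j}$ is given to $p_i$, and its output must be written by $p_i$. A job is \emph{I/O efficient} if each input and output has $O(n)$ words. The \dil is the largest number of rounds of a job, and \GC is the number of messages of all jobs divided by $n^2$. Randomized jobs must keep their output distribution, and the two parameters then refer to the execution that takes place.

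\begin{definition}[Black-box scheduler]\label{def:bb}
A black-box scheduler treats input words and messages as indivisible objects that can be stored, copied and forwarded. A machine receives at most $n$ of them per round. A machine may \emph{execute} round $x$ of a node $v$ if it has the input of $v$ and all messages sent to $v$ before round $x$. It then obtains the messages that $v$ sends in round $x$. Executions take no time and may be repeated on any machines. A job is complete when the last round of each of its nodes has been executed.

All decisions are made by a randomized central controller at no cost. Once some node of a job has executed round $x$, the controller knows who sends to whom in the first $x$ rounds of that job. It has no other information about the job's communication.
\end{definition}

Shipping the state of a node is covered by this definition when the state consists of everything that the node has received. A constant factor in the bandwidth changes $\alpha$ and $\beta$ only by a constant factor.

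\paragraph{Tail bounds.}
\begin{claim}\label{cl:tail}
Let $Y$ be a sum of random variables in $[0,1]$ with $\mathrm E[Y]\le\mu$.
\begin{enumerate}
\item If they are independent, then $\Pr[Y\le \mathrm E[Y]/2]\le e^{-\mathrm E[Y]/8}$ and $\Pr[Y\ge y]\le(e\mu/y)^y$ for $y>\mu$. The latter is at most $2^{-y}$ for $y\ge6\mu$.
\item The same upper tail bound holds if balls are thrown independently into bins, and the variables are nondecreasing functions of the sets of balls in distinct bins \cite{DR98}.
\item If they are $h$-wise independent, then $\Pr[Y\ge2\mu+h]\le2^{-h}$ \cite{SSS95}.
\end{enumerate}
\end{claim}

\section{Scheduling through Replication}\label{sec:upper}

This section proves the upper bound.

\upperthm*

Throughout the section, $\kappa$ is a sufficiently large constant and
\[
R=\lceil2\log\log n\rceil+1,\qquad \lambda=\lceil R^{1/k}\rceil,\qquad r=k+\kappa+1 .
\]
Note that $k\lambda\ge\log R$, $r\lambda=O(R)$ and $r^2=o(R)$. We first solve an abstract problem, in which a stream stands for the history of a group of nodes. Section~\ref{sec:impl} turns the solution into a scheduler.

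\begin{definition}[Replication problem]
There are $M\le n^{3/2}$ \emph{streams}, each assigned to some machines, its \emph{hosts}. In \emph{step} $\tau=1,\dots,T$, where $T=\poly n$, stream $P$ grows by $w_P(\tau)\in[0,1]$ units of divisible data, and $\sum_Pw_P(\tau)\le\lambda n$. These amounts are fixed in advance and revealed one step at a time. A step consists of \emph{ticks}. In a tick each machine may read $O(k\lambda)$ units from the streams that it hosts. At the end of each step, every stream must have a \emph{complete} host, which has read all of it.
\end{definition}

\begin{lemma}\label{lem:repl}
The replication problem can be solved with $2r$ hosts per stream and at most $8T$ ticks, w.h.p.
\end{lemma}

We form two disjoint \emph{sides}, each consisting of $r$ disjoint \emph{parts} of $m=\lfloor n/(2r)\rfloor$ machines. Every stream independently picks a uniformly random host in every part. Each side runs two procedures (Algorithm~\ref{alg:step}). \texttt{Fair Reading} keeps most streams up to date on all hosts of the side. \texttt{Backup} looks after the streams that are late on the \emph{other} side, so its input is independent of the hosts that it uses. The procedures keep separate accounts of what they have read, and each counts only its own ticks.

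\begin{algorithm}
\caption{Step $\tau$ of the replication strategy.}\label{alg:step}
\begin{algorithmic}[1]
\State Each side runs \texttt{Fair Reading} until at most $n/R^2$ streams are late on it.
\State Each side runs \texttt{Backup} for the streams that are late on the other side.
\end{algorithmic}
\end{algorithm}

\subsection{Fair Reading}

\paragraph{Algorithm.}
Let $s=Cr\lambda$ for a sufficiently large constant $C$. The new data of a step arrives at the start of its first tick. In a tick, a machine considers the unread amounts $b_P$ of its streams. If $\sum_Pb_P\le s$, it reads everything, and its \emph{level} is $\infty$. Otherwise its level is the number $\theta$ with $\sum_P\min\{\theta,b_P\}=s$, and it reads $\min\{\theta,b_P\}$ from each $P$. A stream is \emph{late} if some host on this side has not read all of it. The side runs one tick, and repeats while more than $n/R^2$ streams are late.

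\begin{lemma}\label{lem:fair}
\texttt{Fair Reading} uses at most $2T$ ticks, w.h.p.
\end{lemma}

\begin{proof}
We bound the number of late streams, summed over all ticks. Fix a machine $a$. All sums over $P$ are over the streams that it hosts. Let $A(\tau)=\sum_Pw_P(\tau)$. Its mean is at most $\mu=4r\lambda$, so w.h.p.\ $A(\tau)\le(s/8)\log n$ for all $\tau$.

\textbf{Crowded intervals.} For an interval $I$ of steps, let $w_P(I)$ be the growth of $P$ during $I$. Call $I$ \emph{$\theta$-crowded} if $\sum_P\min\{\theta,w_P(I)/|I|\}>s/8$. If such an $I$ contains $\tau$ and $2^{\ell-1}<|I|\le2^\ell$, then
\[
\sum_P\min\big\{\theta,\ w_P\big((\tau-2^\ell,\tau+2^\ell)\big)/2^{\ell-1}\big\}>s/8 .
\]
The left side has mean at most $4\mu$. By Claim~\ref{cl:tail} and a union bound over $\ell$, step $\tau$ lies in a $\theta$-crowded interval with probability $O(\log n)\cdot2^{-s/(8\theta)}$. Hence w.h.p.\ no interval is $(1/\log n)$-crowded. Call a step \emph{bad} if it lies in a $(1/R)$-crowded interval. This has probability at most $\log^{-10}n$. Let $X$ be the number of bad steps.

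\textbf{Low levels are rare.} Fix any finite prefix of the ticks, and let $u(\theta)$ be the number of its ticks with level below $\theta$. We claim that
\begin{equation}\label{eq:levels}
u(\theta)\le u(2\theta)/4+X\log n\qquad\text{for }\theta\le1/R,
\end{equation}
and that the last term can be omitted for $\theta\le1/\log n$.

Consider a maximal run of $L$ consecutive ticks with level below $2\theta$. Suppose that $u>L/4$ of them have level below $\theta$, and let $I$ be the steps whose data arrives during the run. Just before the run, at most $s/(2\theta)$ streams have unread data at $a$. In the $u$ ticks, $a$ reads $su$ units and at most $\theta u$ from each stream, so those streams supply at most $su/2$. Therefore
\[
\sum_P\min\{\theta L,w_P(I)\}\ge su/2>sL/8 .
\]
Since $|I|\le L$, the interval $I$ is $\theta$-crowded, which is impossible for $\theta\le1/\log n$. Moreover all steps of $I$ are bad, and the bound on $A$ gives $L\le|I|\log n$. Distinct runs have disjoint intervals $I$, so the claim follows.

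Let $Y$ be the number of ticks with finite level, and let $S=\sum_{i\ge0}2^iu(2^{-i}/R)$. This sum is finite because levels are at least $s/M$. By \eqref{eq:levels}, $S\le Y+S/2+X\log^2n$. A tick with level $\theta$ leaves at most $s/\theta$ streams unfinished at $a$. The total over all ticks is therefore at most
\[
sR(Y+2S)\le sR(5Y+4X\log^2n).
\]
During a maximal run of $L$ ticks with finite level, at least $sL$ units arrive. Thus $Y\le(2/s)\sum_\tau(A(\tau)-s/2)^+$, and the total is at most $\sum_\tau Z_{a,\tau}$, where
\[
Z_{a,\tau}=10R\min\{(A(\tau)-s/2)^+,\,s\log n\}+4sR\log^2n\cdot\mathbf 1[\tau\text{ is bad}].
\]

\textbf{Summing over machines.} The variable $Z_{a,\tau}$ is a nondecreasing function of the set of streams hosted by $a$, and it is at most $\log^3n$. By Claim~\ref{cl:tail}, $\mathrm E[(A(\tau)-s/2)^+]\le2\cdot2^{-s/2}$. Since $s\ge C\log R$, we get $\mathrm E[Z_{a,\tau}]\le R^{-3}$. By item 2 of Claim~\ref{cl:tail}, w.h.p.\ $\sum_aZ_{a,\tau}\le6m/R^3$ for every part and every $\tau$. So the number of late streams, summed over ticks, is at most $3nT/R^3$. Each repeated tick follows a tick that contributes more than $n/R^2$, so there are at most $3T/R\le T$ repetitions.
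\end{proof}

\subsection{Backups}

Fix a side, and let $L_\tau$ be the set of streams that are late on the other side at the end of step $\tau$. We have $|L_\tau|\le n/R^2$. We condition on the hosts of the other side, which fixes all these sets. In this subsection, ``host'' refers to our side only.

\begin{lemma}\label{lem:backup}
W.h.p., \texttt{Backup} uses at most $2T$ ticks and has the following guarantee. Whenever $P\in L_\sigma\cap L_{\sigma+1}\cap\dots\cap L_\tau$, at the end of step $\tau$ some host of $P$ has read all the data that $P$ gained in steps $\sigma,\dots,\tau$.
\end{lemma}

\paragraph{Sessions.}
Every stream has a counter, initially $0$. In each tick of step $\tau$, the counter of every stream in $L_\tau$ increases by $R$. At the end of the tick, every positive counter decreases by $1$. A \emph{session} of a stream opens when its counter becomes positive and closes when the counter returns to $0$. In the first tick of step $\tau$, the new data of each $P\in L_\tau$ is added to its open session. We run one tick, and repeat while more than $2n/R$ sessions are open.

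Sessions do not depend on the hosts of our side, and at most $3n/R$ are open at any time. Each tick adds at most $n/R$ to the counters, and each repeated tick subtracts more than $2n/R$. Hence there are at most $2T$ ticks. The counters also give the following property, because a unit of data comes with an increase of $R$ that must be worked off before the session closes.
\begin{equation}\label{eq:sparse}
\parbox{0.87\textwidth}{If a session has closed by the end of tick $y$, then in any interval of ticks $[x,y]$ it receives at most $1/R$ times as many units as there are ticks of $[x,y]$ in which it is open.}
\end{equation}

\paragraph{Layers and teams.}
Let $G$ be the bipartite graph that joins each open session to the $r$ hosts of its stream. New sessions are inserted one at a time, in a fixed order. Each gets a \emph{layer}. The \emph{rank} of a vertex of $G$ is the largest layer in its component, or $0$ for an isolated machine. The layer of a new session $e$ is
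\[
\ell(e)=1+\text{the $(\kappa+2)$-th largest rank among its hosts just before the insertion}.
\]
The hosts whose rank at that moment is below $\ell(e)$ form the \emph{team} of $e$. There are at least $r-\kappa-1=k$ of them. The \emph{sessions of a machine} are the open sessions whose team contains it. They have distinct layers, because the rank of the machine is at least $\ell(e)$ for as long as $e$ is open.

\paragraph{Excusing hosts.}
For $1\le g<k$, let the \emph{barrier} $b_g(e)$ be the least multiple of $\lambda^g$ that exceeds $\ell(e)$. A session $e$ has a \emph{$g$-record} exactly while its rank is at least $b_g(e)$. The record names one host, as follows. After each insertion we choose a spanning tree of the new component, rooted at a machine. Each $g$-record that must now be created names the parent of its session in this tree. A record is unchanged until it is erased.

For a session $e$ of machine $a$, the \emph{priority} $\pi_a(e)$ is the least $b_g(e)$ such that the $g$-record of $e$ names $a$. If there is none, then $\pi_a(e)=\infty$ and we say that $a$ \emph{keeps} $e$. A session has at most $k-1$ records, so some machine always keeps it. Algorithm~\ref{alg:backup} summarizes a tick.

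\begin{algorithm}
\caption{A tick of \texttt{Backup}.}\label{alg:backup}
\begin{algorithmic}[1]
\State Increase counters. Insert new sessions one by one, creating records after each insertion.
\State Add the new data, if any, to the sessions.
\State Each machine reads up to $\kappa k\lambda+2$ unread units of its sessions, highest priority first.
\State Decrease counters, remove closed sessions, and erase records whose barrier exceeds the rank.
\end{algorithmic}
\end{algorithm}

The \emph{cycle rank} of a connected graph is the number of edges outside a spanning tree.

\begin{claim}\label{cl:witness}
W.h.p., all layers are below $R$, and every component formed by an insertion has cycle rank below $\kappa$.
\end{claim}

\begin{proof}
Let $\Open(f)$ be the set of sessions that are open just before $f$ is inserted. A \emph{witness} is an ordered rooted tree whose vertices are sessions of distinct streams, with the following properties. Adjacent sessions share a host. Some vertices are marked, including the root. Every other vertex lies in $\Open(f)$, where $f$ is its nearest marked proper ancestor. The \emph{graph} of a witness joins its streams to all their hosts.

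\textbf{Counting.} Let $N\le nT$ be the number of sessions. A witness of size $x$ is described by its root, its shape and marks ($8^x$ choices), and, for each non-root vertex, a session and the part of the shared host ($3nr/R$ choices). The $x-1$ required equalities between hosts hold with probability $m^{-(x-1)}$. As $3nr/(Rm)\le1/16$, the expected number of such witnesses is at most $16N2^{-x}$.

If the graph has cycle rank at least $\kappa$, then its $x$ streams have at most $rx-(x-1)-\kappa$ distinct hosts. So we can add $\kappa$ more true equalities while the equalities in each part still form a forest on the streams. Each has at most $rx^2$ choices and probability $1/m$. The expected number of these witnesses is at most $\sum_x16N2^{-x}(rx^2/m)^\kappa=O(N(r/m)^\kappa)$. Thus w.h.p.\ every witness has size below $\log^2n$ and cycle rank below $\kappa$.

\textbf{Components.} The sessions in the component formed by inserting $f$ form a witness with root $f$ and no other marks. This proves the second statement.

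\textbf{Layers.} Suppose that a witness has a leaf $f$, with stream $P$ and $\ell(f)\ge2$. Just before $f$ was inserted, each of $\kappa+2$ hosts of $P$ had a simple path in $G$ to a session of layer at least $\ell(f)-1$. Mark $f$ and process these paths in turn. Attach the sessions of a path as a chain below $f$, stopping before the first one whose stream is already in the witness. If we do not stop, call the end of the chain a \emph{successor} of $f$.

Remove $P$ from the graph of the extended witness. The streams that were present before the extension remain connected, since $f$ was a leaf. No path contains a session of $P$, so a stopped path joins its host to those streams or to an earlier chain. If $f$ has at most one successor, the $\kappa+2$ hosts therefore lie in at most two components. Putting $P$ back then gives cycle rank at least $\kappa$, which is excluded. So $f$ has at least two successors, and they are leaves.

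Starting from a session of layer at least $R$, we can repeat this for $R-1$ generations. This gives a witness of size at least $2^{R-1}\ge\log^2n$, a contradiction.
\end{proof}

From now on we assume the conclusion of Claim~\ref{cl:witness}. In particular, ranks are below $R\le\lambda^k$.

\begin{claim}\label{cl:load}
If machine $a$ has rank at least $\rho$, then at most $\kappa k\lambda$ of its sessions satisfy $\ell(e)\le\rho<\pi_a(e)$.
\end{claim}

\begin{proof}
The base-$\lambda$ expansion of $\rho$ partitions $\{0,\dots,\rho\}$ into $\{\rho\}$ and at most $k(\lambda-1)$ blocks of the form $[b-\lambda^g,b)$, where $0\le g<k$ and $b\le\rho$ is a multiple of $\lambda^g$. A single layer contains at most one session of $a$.

Consider a block with $g\ge1$. All sessions in it have $b_g(e)=b$. Take the last insertion that raised the rank of $a$ from below $b$ to at least $b$. No later session with layer below $b$ has $a$ in its team. So all sessions of $a$ in this block received their present $g$-records from the spanning tree chosen at that insertion. If $\pi_a(e)>\rho$, this record does not name $a$. Then $e$ is the parent of $a$, or is joined to $a$ by an edge outside the tree. There are at most $\kappa$ such sessions.
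\end{proof}

The next claim says that a host which stops being excused has already caught up.

\begin{claim}\label{cl:fresh}
At the end of every tick, every machine has read all the data of the sessions that it keeps.
\end{claim}

\begin{proof}
We use induction on the tick $y$. Let $\rho$ be the rank of machine $a$ at the end of $y$. Let $y_0<y$ be the last tick at whose end the rank of $a$ was at most $\rho$, where tick $0$ is the initial state. Call a session of $a$ \emph{urgent} while $\pi_a(e)>\rho$. A finite priority never exceeds the current rank. So at the end of $y_0$ and of $y$, the urgent sessions are exactly the kept ones. By induction, no urgent data is unread at the end of $y_0$.

Each tick in $(y_0,y]$ ends with $a$ having rank at least $\rho$. Hence the rank is at least $\rho$ when $a$ reads in these ticks, and no record of a session of $a$ with barrier at most $\rho$ is erased in them. In particular, no session changes from non-urgent to urgent.

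Suppose that some urgent data is unread at the end of $y$. Let $x-1\ge y_0$ be the last tick at whose end none was unread. In each tick of $[x,y]$, machine $a$ reads $\kappa k\lambda+2$ urgent units, and all of them arrived during $[x,y]$ in sessions that were urgent at the time. By Claim~\ref{cl:load}, urgent sessions with layer at most $\rho$ receive at most $\kappa k\lambda$ units per tick. The sessions of $a$ with layer above $\rho$ have all closed by the end of $y$, and fewer than $R$ of them are open in any tick. By \eqref{eq:sparse}, together they receive at most $y-x+1$ units. So $a$ reads more than has arrived, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:backup}]
We have already bounded the number of ticks. The counter of $P$ stays positive throughout steps $\sigma,\dots,\tau$, so the data of these steps lies in a single session, which is still open. Some host keeps this session, and Claim~\ref{cl:fresh} applies to it.
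\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repl}]
Lemmas~\ref{lem:fair} and~\ref{lem:backup}, applied to both sides, give at most $8T$ ticks. If a stream is not late on some side at the end of step $\tau$, all its hosts on that side are complete. Otherwise, let it have been late at the end of every step since step $\sigma_1$ on one side and since step $\sigma_2\ge\sigma_1$ on the other, with $\sigma_1,\sigma_2$ minimal. All hosts on the second side have read the data of the steps before $\sigma_2$. By Lemma~\ref{lem:backup}, one of them has also read the data of steps $\sigma_1,\dots,\tau$. That host is complete.
\end{proof}

\subsection{From Streams to Jobs}\label{sec:impl}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We label every message with its job, round, sender and receiver, and label input and output words similarly. We describe the algorithm for deterministic jobs first.

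\textbf{Algorithm.}

\textit{Forming groups:} Let $M=\lfloor n^{3/2}\rfloor$. Machine $p_0$ broadcasts an independent uniform shift $\delta_j\in\{0,\dots,M-1\}$ for each job, and $v_{i,j}$ joins group $(i+\delta_j)\bmod M$. Each group has one stream, which grows in \emph{batches}. The first batch holds the inputs of its nodes. For each round there is then a batch of the messages that they send, followed by a batch of the messages that they receive. The last batch holds their outputs. The \emph{manager} of group $P$ is $p_{P\bmod n}$. It draws the hosts of $P$ and tells them all lengths that concern $P$.

Suppose that a batch has $Y$ words over all groups, of which $Y_P$ belong to $P$. The managers compute $Y$, and we spread the batch over $c=1+\lfloor Y/(\lambda n^2)\rfloor$ steps. Each step appends at most $\lceil Y_P/c\rceil$ words to $P$.

\textit{Storing streams:} Machine $p_0$ broadcasts a $\Theta(\log n)$-wise independent hash function $h$ that takes each value with probability $O(1/n)$. Word number $y$ of stream $P$ is stored at machine $h(P,y)$. A host reads a word by requesting it from there, at most once. Fractional amounts are handled by rounding cumulative amounts up to whole words.

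\textit{Outgoing batches:} A complete host of $P$ executes the nodes of the group. It reports $Y_P$, and whether all the nodes have terminated, to the manager. In each step we first run Algorithm~\ref{alg:step} on lengths alone. This determines what each host will read and a host of each stream that will be complete. The hosts fetch the required words of earlier steps. The complete host then computes the next piece of the batch, in a fixed order, and writes it to the store. Finally the hosts fetch the required new words. Outputs are treated in the same way and are then routed to their owners.

\textit{Incoming batches:} The messages of the round are now in the store and need positions in the streams of their receivers. Repeatedly, each machine takes up to $n$ of them, and we sort these by receiving group. Each machine reports its count for each group to the manager and is given a range of unused positions. Because the words are sorted, a manager gets at most $n+\lceil M/n\rceil$ reports. We write the words to their positions in the store and then run the $c$ steps. Inputs are treated in the same way.

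\textbf{Correctness.} Each job contributes $O(n)$ words to $Y_P$, independently of the other jobs, and $\mathrm E[Y_P]=Y/M=O(c\lambda\sqrt n)$. By the bound $(e\mu/y)^y$ of Claim~\ref{cl:tail}, w.h.p.\ $Y_P\le C'cn$ for all groups and batches, where $C'\ge1$ is a constant. Let a unit be $(C'+1)n$ words. Then a step adds at most one unit to each stream and at most $\lambda n$ units in total. All lengths are determined by the jobs and the shifts, independently of the hosts and of $h$. So Lemma~\ref{lem:repl} applies, and every piece is computed by a machine that has the entire preceding stream.

For randomized jobs the hosts need not share coins. A host draws each report or piece from its conditional distribution, given the earlier stream and reports of the group. Conditioned on everything produced so far, the private coins of different groups are independent, and those of a group are constrained only by its own stream and reports. By induction, the streams are distributed as in a true execution. The distribution does not depend on which host draws, so the lengths remain independent of the hosts and of $h$.

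\textbf{Round Complexity.} There are $O(\dil)$ batches with $O((t+\GC)n^2)$ words in total. Hence
\[
T=O\big(\dil+(t+\GC)/\lambda\big).
\]
W.h.p.\ a machine hosts $O(r\sqrt n)$ streams, so managers and hosts can exchange $O(1)$ words per stream in $O(1)$ rounds, and rounding adds $o(n)$ words per machine and tick. This suffices for counting late streams after each tick of \texttt{Fair Reading}. The final lists of late streams, with their hosts and lengths, have $O(rn/R^2)\le n$ words. We make them known to all machines, which then simulate the decisions of \texttt{Backup} locally.

In a step with $y$ ticks, a machine fetches $O(k\lambda yn)$ words. It writes no more than it reads according to Algorithm~\ref{alg:step}. The positions accessed are independent of $h$, and each is accessed $O(r)$ times. By item 3 of Claim~\ref{cl:tail}, w.h.p.\ every machine serves $O(k\lambda yn+r\log n)$ accesses. By Claim~\ref{cl:route} the step takes $O(k\lambda y)$ rounds.

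In the same way, a batch of $c$ steps leaves $O(\lambda cn)$ words at each machine of the store, so assigning positions takes $O(\lambda c)$ rounds. The shifts, inputs and outputs cost $O(t)$ further rounds. The total is $O(t+k\lambda T)=O(k(t+\GC)+k\lambda\cdot\dil)$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

This section shows that the trade-off cannot be improved by black-box schedulers.

\lowerthm*

We first analyze a game in which copies of nodes have fixed locations, and a copy that falls behind never recovers. We then construct jobs that force a fast scheduler to play this game.

\subsection{The Keeping Game}

Let $K=\lfloor n^{1/10}\rfloor$, and let $r$ and $s$ be positive integers with
\begin{equation}\label{eq:Q}
Q:=2^r\binom{r+s+1}{r}\le\sqrt{\log\log n}.
\end{equation}

\begin{definition}[Keeping game]
There are $Kn$ nodes and $n$ machines. Each machine \emph{holds} at most $rK$ nodes. A set $E$ of at least $Kn/\log n$ nodes is given, each with between $1$ and $r$ holders.

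In stage $q=1,\dots,Q$, a random set $X_q$ of nodes is \emph{activated}. Conditioned on the past, each node belongs to $X_q$ independently, with a probability in $[1/(K\log^2n),1/K]$. Then each machine $a$ chooses a set $\Keep_q(a)$ of at most $s$ nodes, by any rule that does not see later stages. It \emph{drops} every node that was activated in an earlier stage and is not in $\Keep_q(a)$. Dropping is permanent.

A node is \emph{stranded} if all its holders have dropped it. The play is \emph{light} if no machine holds more than $\log^2n$ activated nodes.
\end{definition}

\begin{lemma}\label{lem:game}
The probability that the play is light and no node of $E$ is stranded is at most $e^{-\sqrt n}$.
\end{lemma}

The outline is as follows. Suppose that we can produce nodes that all holders but one have dropped. The remaining holder must either spend capacity on such a node or strand it. We arrange this at all holders of many other nodes at once, and continue with those nodes, whose holders now have less capacity. This gives the recurrence of a binomial coefficient. Acting at all holders at once is possible only if their locations are not strongly correlated, so we begin by merging correlated holders.

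Put $Z=(72r^2)^Q$ and $\Gamma=13rZ$. List the holders of each $v\in E$ as an $r$-tuple, with repetitions if necessary. Given a partition of the $r$ coordinates into \emph{classes}, the \emph{$i$-site} of $v$ is the subtuple in class $i$. Sites of different classes are regarded as different. Let $g_i$ be the size of class $i$.

\begin{claim}[Merging]\label{cl:merge}
There are a partition into classes, a number $\delta\le\log^{-3}n$ with $\delta^\Gamma=n^{-o(1)}$, and a set $E'\subseteq E$ with $|E'|\ge\delta Kn$, such that the nodes of $E'$ have at most $n/\delta$ sites in each class, and any two sites of different classes share at most $\delta^\Gamma K$ nodes of $E'$.
\end{claim}

\begin{proof}
Start with singleton classes, $E'=E$ and $\delta=\log^{-3}n$. We maintain $|E'|\ge2\delta Kn$ and the bound on the number of sites. Call two sites of different classes a heavy pair if they share more than $\delta^\Gamma K$ nodes of $E'$. If at most half of $E'$ lies in heavy pairs, delete these nodes and stop.

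Otherwise, the heavy pairs of some two classes contain at least $\delta Kn/r^2\ge2\delta^\Gamma Kn$ nodes. Restrict $E'$ to them and merge the two classes. The new class has at most $n/\delta^\Gamma$ sites, so we continue with $\delta^\Gamma$ in place of $\delta$. There are fewer than $r$ merges. By \eqref{eq:Q}, $r\le\log Q$ and $\Gamma^r=(\log n)^{o(1)}$, so the final $\delta$ satisfies $\delta^\Gamma=n^{-o(1)}$.
\end{proof}

From now on we consider only nodes of $E'$. A site has at most $rK\le K/\delta$ nodes. In a light play it has at most $1/\delta$ activated nodes, and at most $n/\delta$ nodes are activated in total. Call a set of nodes \emph{$x$-large} if it has at least $\delta^xKn$ elements. For a set $A$ of sites of one class, let $F(A)$ be the nodes of $F$ that have a site in $A$.

The next claim lets us combine sets of sites that are chosen by an adversary, provided that each passes a limited number of tests fixed in advance.

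\begin{claim}[Test sets]\label{cl:test}
Let $F$ be $x$-large with $x\ge1$, let $S$ be a set of classes, and let $z\ge x+r$ satisfy $4rz\le Z$. There is a collection $\mathcal C$ of at most $\exp(\delta^{2Z}n)$ subsets of $F$, all $(x+r)$-large, with the following property. Let $A_i$ be a set of $i$-sites for each $i\in S$. If $F'(A_i)$ is $z$-large for all $F'\in\mathcal C$ and $i\in S$, then $\bigcap_{i\in S}F(A_i)$ is $4rz$-large.
\end{claim}

\begin{proof}
Write $S=\{1,\dots,d\}$. Let $e_j=z+j(z+3)$, so that $e_d\le4rz$. Fix $1\le j\le d$ and $F'\subseteq F$, and put $\theta=\delta^{e_{j-1}+2}K\ge\delta^ZK$. For a $j$-site $a$, let $\phi(a)$ be the number of nodes of $F'$ at $a$ whose first $j-1$ sites lie in $A_1,\dots,A_{j-1}$.

\textbf{Fingerprints.} We construct a family $\mathcal B(F',j)$, which does not depend on the sets $A_i$, such that for any choice of these sets some member $B$ satisfies
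\begin{equation}\label{eq:B}
\{a:\phi(a)>3\theta\}\subseteq B\subseteq\{a:\phi(a)\ge\theta\}.
\end{equation}
Sample each site of $A_1,\dots,A_{j-1}$ independently with probability $p=\delta^{3Z}$. Let $\hat\phi(a)$ be $p^{-(j-1)}$ times the number of nodes of $F'$ at $a$ whose first $j-1$ sites are all sampled. Its mean is $\phi(a)$. Two nodes at $a$ contribute independently unless they share one of these sites. By Claim~\ref{cl:merge}, the variance is thus at most $p^{-2r}\cdot(K/\delta)\cdot r\delta^\Gamma K$. By Chebyshev's inequality,
\[
\Pr\big[|\hat\phi(a)-\phi(a)|>\theta\big]\le r\delta^{\Gamma-6rZ-2Z-1}\le p .
\]
So for some sample, at most $rpn/\delta\le\delta^{3Z-2}n$ sites are sampled or have error above $\theta$. The set $\{a:\hat\phi(a)\ge2\theta\}$ satisfies \eqref{eq:B} after we correct it on some of the latter sites. The result is determined by $F'$, $j$, the sample and the corrections. Let $\mathcal B(F',j)$ contain all sets that have a description of this size. There are fewer than $n^2$ sites, so $|\mathcal B(F',j)|\le\exp(\delta^{3Z-3}n)$.

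\textbf{The collection.} Let $\mathcal C_d=\{F\}$. For each $F'\in\mathcal C_j$ and $B\in\mathcal B(F',j)$, put into $\mathcal C_{j-1}$ the larger of $F'(B)$ and $F'\setminus F'(B)$. Let $\mathcal C$ be the union of $\mathcal C_0,\dots,\mathcal C_d$. Its members are $(x+r)$-large, and $|\mathcal C|\le(r+1)\exp(r\delta^{3Z-3}n)\le\exp(\delta^{2Z}n)$.

We show by induction on $j$ that every $F'\in\mathcal C_j$ has at least $\delta^{e_j}Kn$ nodes whose first $j$ sites lie in $A_1,\dots,A_j$. This is clear for $j=0$. For $j\ge1$, take $B$ as in \eqref{eq:B}. If $F'\setminus F'(B)\in\mathcal C_{j-1}$, then
\[
\delta^{e_{j-1}}Kn\le\sum_{a\notin B}\phi(a)\le3\theta n/\delta<\delta^{e_{j-1}}Kn,
\]
which is absurd. Hence $F'(B)\in\mathcal C$, and a $z$-large subset of it has its $j$-site in $A_j$. This gives $|A_j\cap B|\ge\delta^{z+1}n$. Each of these sites has $\phi\ge\theta$, for a total of at least $\delta^{z+1}n\theta=\delta^{e_j}Kn$ nodes.
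\end{proof}

A site \emph{drops} a node when all its machines have dropped it. A \emph{mark} is a pair $(v,i)$ of an activated node and a class. It is \emph{carried} by the $i$-site of $v$, and it is \emph{lost} when this site drops $v$. For a set $S$ of classes and $0\le c\le s+1$, define
\[
N(S,c)=\binom{|S|+c}{c}\prod_{i\in S}g_i,\qquad b(S,c)=\frac{(72r^2)^{N(S,c)}}{36r^2}\ge2 .
\]
For $i\in S$ and $c\ge1$, Pascal's rule gives $N(S,c)=g_iN(S\setminus\{i\},c)+N(S,c-1)$. Consequently
\begin{equation}\label{eq:b}
9r^2\cdot\big(4b(S\setminus\{i\},c)\big)^{g_i}\cdot b(S,c-1)\le b(S,c).
\end{equation}
Finally, let $\epsilon_y=\big(2r\exp(\delta^{2Z}n)\big)^y\exp(-\delta^Zn/4)$.

\begin{claim}\label{cl:rec}
Let $b=b(S,c)$, let $x\ge1$ with $bx\le Z$, and let $q+N(S,c)\le Q$. At the end of stage $q$, fix an $x$-large set $F$ and a set $\mathcal M$ of marks. Assume that for every $i\in S$, the $i$-site of every node of $F$ carries at least $(s+1-c)g_i$ marks of $\mathcal M$. Then, except with conditional probability $\epsilon_{|S|+c}$, the play is not light or one of the following holds by the end of stage $q+N(S,c)$.
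\begin{enumerate}
\item[(a)] At least $\delta^{bx}n$ nodes of $F$ were first activated after stage $q$ and have been dropped by all their sites in $S$.
\item[(b)] At least $\delta^{bx}n$ marks of $\mathcal M$ are lost.
\end{enumerate}
\end{claim}

\begin{proof}
We use induction on $|S|+c$.

\textbf{Base cases.} Let $S=\emptyset$. Unless lightness has already failed, at least half of $F$ has never been activated. The next stage activates at least $2\delta^{x+1}n$ of these nodes in expectation. By Claim~\ref{cl:tail}, (a) fails with probability at most $\exp(-\delta^Zn/4)$.

Let $c=0$ and $i\in S$. The nodes of $F$ have at least $\delta^{x+1}n$ distinct $i$-sites. Each carries at least $(s+1)g_i$ marks, while its machines keep at most $sg_i$ nodes in the next stage. So each of these sites loses a mark, and (b) holds.

Now let $S\ne\emptyset$ and $c\ge1$. Put $b_i=b(S\setminus\{i\},c)$ and $z=(x+r)\max_{i\in S}(4b_i)^{g_i}$. By \eqref{eq:b} and $x+r\le2rx$,
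\begin{equation}\label{eq:z}
4rz\cdot b(S,c-1)+1\le bx\le Z .
\end{equation}
Take $\mathcal C$ from Claim~\ref{cl:test}. Below we invoke the induction hypothesis at most $r|\mathcal C|+1$ times. The probability that some invocation fails is at most $\epsilon_{|S|+c}$. Assume that none fails and that the play is light.

\textbf{Charging sites.} Consider the first $N(S,c)-N(S,c-1)$ stages after $q$. At their end, call an $i$-site \emph{charged} if it has $g_i$ nodes of $F$ that were first activated after stage $q$ and have been dropped by all their sites in $S\setminus\{i\}$. Let $A_i$ be the set of charged $i$-sites. We show that either (b) holds, or $F'(A_i)$ is $z$-large for all $F'\in\mathcal C$ and $i\in S$.

Fix $F'$ and $i$, and split these stages into $g_i$ periods of length $N(S\setminus\{i\},c)$. We define nested sets $F_0=F',F_1,\dots,F_{g_i}$ such that $F_h$ is $x_h$-large, where $x_h=(4b_i)^h(x+r)$. At the start of a period, discard from $F_h$ the nodes whose $i$-site has fewer than $\delta^{x_h+2}K$ nodes of $F_h$. The rest is $2x_h$-large. Apply the induction hypothesis to it, with $S\setminus\{i\}$, $c$ and $\mathcal M$.

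Outcome (b) implies our (b), since $2b_ix_h\le z\le bx$. Outcome (a) gives $\delta^{2b_ix_h}n$ newly activated nodes, which lie on at least $\delta^{2b_ix_h+1}n$ distinct $i$-sites. Let $F_{h+1}$ consist of the nodes of $F_h$ at these sites. It is $x_{h+1}$-large, because $2b_ix_h+x_h+3\le4b_ix_h$. Every $i$-site of $F_{g_i}$ has gained a different node in each period, so it is charged. Thus $F'(A_i)\supseteq F_{g_i}$ is $z$-large.

\textbf{Continuing with less capacity.} If (b) has not occurred, Claim~\ref{cl:test} shows that $F^*=\bigcap_{i\in S}F(A_i)$ is $4rz$-large. For each charged $i$-site, add to $\mathcal M$ the marks $(v,i)$ of the $g_i$ nodes that charge it. These marks are new, since their nodes were first activated after stage $q$. Apply the induction hypothesis to $F^*$, $S$, $c-1$ and the enlarged set of marks, in the remaining $N(S,c-1)$ stages.

By \eqref{eq:z}, outcome (a) implies our (a), and outcome (b) gives at least $\delta^{bx-1}n$ lost marks. If half of them are old, our (b) holds. Otherwise at least $\delta^{bx-1}n/(2r)\ge\delta^{bx}n$ nodes have lost a new mark. Such a node has now been dropped by all its sites in $S$, so our (a) holds.
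\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Apply Claim~\ref{cl:rec} with all classes, $c=s+1$, $q=0$, $F=E'$, $x=1$ and $\mathcal M=\emptyset$. Since $\prod_ig_i\le2^r$, we have $N(S,c)\le Q$ and $b(S,c)\le Z$. Outcome (b) is impossible, and outcome (a) strands a node. The exceptional probability is at most $\epsilon_{r+s+1}\le\exp(-\delta^Zn/8)\le e^{-\sqrt n}$.
\end{proof}

\subsection{From Schedulers to the Game}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the conclusion fails, that is, $(10\beta/\alpha)^{40\alpha}\le\sqrt{\log\log n}$. Put $r=40\alpha$ and $s=32\beta$. Then $Q\le(2e(r+s+1)/r)^r\le(10\beta/\alpha)^{40\alpha}$, so \eqref{eq:Q} holds. In particular $\beta\le\sqrt{\log\log n}$. We give a distribution of jobs on which every deterministic controller meets the time bound with probability $o(1)$. By averaging, this rules out randomized controllers as well.

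\textbf{The jobs.} There are $t=K$ jobs, each with $D=\lceil\alpha K^2/\beta\rceil$ rounds and with $n$ input words per node. One node of each job is its \emph{leader}. In round $x$, node $u$ sends one message to node $v$ of the same job (possibly $u=v$) exactly when $x\le K$, or one of them is the leader, or $v$ is \emph{busy} in round $x$.

Let $B=2^{10}\beta$ and $W_q=B^{Q+2-q}$ for $1\le q\le Q+1$, so that $W_1=n^{o(1)}$. For each node $v$, each integer $x\ge1$ and each \emph{scale} $q\le Q$, toss an independent coin with success probability $1/(W_qK\log n)$. A success makes $v$ busy in rounds $x,\dots,x+4W_q-1$. The outcomes are built into the protocols, which are therefore deterministic.

The first $K$ rounds contribute $K^2$ to \GC, and the leaders contribute $o(1)$. Busy nodes contribute at most $4QD/\log n=o(K^2)$ in expectation. So $t+\GC\le3K^2$ with probability $1-o(1)$, and then the time bound is at most
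\[
T=4\beta D\le5\alpha K^2 .
\]
It remains to show that the scheduler finishes by time $T$ with probability $o(1)$. We use ``time'' for the rounds of the scheduler.

\textbf{Progress.} By time $T$, a machine has the complete inputs of at most $K+T\le n/4$ nodes. So of the messages sent to a node in one round, it can produce at most $n/4$ itself. Let $x_j(\tau)$ be the highest round executed by any node of job $j$ by time $\tau$. Because of the leader, all nodes of job $j$ have executed round $x_j(\tau)-2$ by time $\tau$, if this number is positive. Also
\begin{equation}\label{eq:speed}
x_j(\tau+1)\le x_j(\tau)+2 .
\end{equation}
Indeed, a machine that jumped three rounds would have to execute round $x_j(\tau)+2$ of the leader itself, and hence round $x_j(\tau)+1$ of all $n$ nodes.

\textbf{One game for each time and set of jobs.} Fix a time $\tau\in[K,T]$ and a set $J$ of jobs. Define $\tau_0<\dots<\tau_{Q+1}=\tau$ by $\tau_q-\tau_{q-1}=W_q$, and call $(\tau_{q-1},\tau_q]$ \emph{window} $q$. Note that $\tau-\tau_q\le2W_q/B$ for $q\ge1$, and $\tau-\tau_0\le2W_1\le K/4$. Put $y_q=W_q/(16\beta)$, an integer that is at least $64$. We define a keeping game as follows.
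\begin{itemize}
\item Machine $a$ holds $v$ if by time $\tau_0$ it has received at least $Kn/2$ messages addressed to $v$. It holds at most $2T/K\le10\alpha K$ nodes. The set $E$ consists of the nodes of jobs in $J$ that have between $1$ and $r$ holders.
\item A node of job $j$ is in $X_q$ if one of its coins of scale $q$ succeeds in rounds $x_j(\tau_{q-1})+1,\dots,x_j(\tau_{q-1})+y_q$.
\item $\Keep_q(a)$ contains $v$ if during window $q$ machine $a$ receives at least $y_qn/2$ messages addressed to $v$. There are at most $2W_q/y_q=s$ such nodes.
\end{itemize}
Let the past of stage $q$ consist of the execution up to time $\tau_{q-1}$ and all coins of scales below $q$. The coins that define $X_q$ are independent of it, because the controller knows nothing about rounds beyond $x_j(\tau_{q-1})$. A node is activated with probability between $1/(32\beta K\log n)$ and $1/(K\log n)$, as the game requires.

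Lightness does not depend on $J$. In each stage, a machine holds at most $r$ newly activated nodes in expectation. So by Claim~\ref{cl:tail}, with probability $1-o(1)$ the play is light for all $\tau$. By Lemma~\ref{lem:game} and a union bound over at most $T2^K$ pairs, the following holds with probability $1-o(1)$:
\begin{equation}\label{eq:all}
\text{for all $\tau$ and $J$, if $|E|\ge Kn/\log n$, then some node of $E$ is stranded.}
\end{equation}
We show that \eqref{eq:all} is false whenever the scheduler finishes by time $T$.

\textbf{Choosing $\tau$ and $J$.} Even with holders defined at time $T$, there are at most $10\alpha Kn$ pairs of a node and a holder. So at least half of the jobs account for at most $20\alpha n$ pairs each. Call these jobs \emph{lean}. At any time $\tau_0\le T$, at least half of the nodes of a lean job have at most $r$ holders.

Call $\tau$ \emph{fast} for job $j$ if $x_j(\tau)\ge2K$ and $x_j(\tau)-x_j(\tau')\ge(\tau-\tau')/(8\beta)$ for all $\tau'\le\tau$. The function $x_j(\tau)-\tau/(8\beta)$ goes from $0$ to $D/2$, and by \eqref{eq:speed} it rises by at most $2$ at a time. Every time at which it reaches a new maximum of at least $2K$ is fast. Hence each job has at least $D/5$ fast times. By averaging, some $\tau$ is fast for a set $J$ of at least $K/(40\beta)$ lean jobs. By \eqref{eq:speed}, $\tau\ge K$. For $j\in J$ and $1\le q\le Q+1$, we have
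\begin{equation}\label{eq:window}
x_j(\tau_q)-x_j(\tau_{q-1})\ge\frac{W_q}{8\beta}-2(\tau-\tau_q)\ge y_q .
\end{equation}

\textbf{No node is stranded.} Let $v$ be a node of a job $j\in J$. By time $\tau$, some machine $a$ has executed round $x_j(\tau)-2$ of $v$. This round is larger than $K$, and by \eqref{eq:window} it is larger than $x_j(\tau_Q)$.

First, $a$ holds $v$. Otherwise consider the $Kn$ messages sent to $v$ in the first $K$ rounds. Machine $a$ received fewer than $Kn/2$ of them by time $\tau_0$, received at most $Kn/4$ afterwards, and produced at most $Kn/4$. So it lacks one.

Second, $a$ has not dropped $v$. Suppose that $v\in X_{q'}$ and $v\notin\Keep_q(a)$ for some $q'<q\le Q$. By \eqref{eq:window}, $v$ becomes busy no later than round $x_j(\tau_{q'})$. It stays busy through round $x_j(\tau_{q'-1})+4W_{q'}$, which is at least $x_j(\tau)$ by \eqref{eq:speed}. So $y_qn$ messages are sent to $v$ in the $y_q$ rounds after $x_j(\tau_{q-1})$, and $a$ needs them all. None of them existed before window $q$. Machine $a$ received fewer than $y_qn/2$ in that window, received at most $2nW_q/B=y_qn/32$ afterwards, and produced at most $y_qn/4$. Again it lacks one.

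Thus every node of a job in $J$ has a holder and is not stranded. Since these jobs are lean, $|E|\ge Kn/(80\beta)\ge Kn/\log n$. This contradicts \eqref{eq:all}.
\end{proof}

\section{Applications: MIS \& Pointer Jumping}\label{sec:apps}

We apply Theorem~\ref{thm:upper} to the two problems studied in \cite{CMP21}. In $P$-pointer jumping, each node has a permutation of $P$ elements, and one node must learn the image of a given element under their composition.

\begin{corollary}
Fix $\epsilon>0$ and let $t=\poly n$. In the \CC model, w.h.p., $t$ instances of MIS of maximum degree $\Delta$ can be solved in $O(t+\log\log\Delta\cdot(\log\log n)^\epsilon)$ rounds. For $P\le n$, $t$ instances of $P$-pointer jumping can be solved in $O(t+\log n\cdot(\log\log n)^\epsilon)$ rounds.
\end{corollary}

\begin{proof}
By \cite[Section 5]{CMP21}, the MIS protocol of \cite{GGKMR18} takes $O(\log\log\Delta)$ rounds and $O(n^2)$ messages, w.h.p., and $P$-pointer jumping takes $O(\log n)$ rounds and $O(Pn)$ messages. In both protocols a node sends and receives $O(n)$ messages per round. Both are I/O efficient, and $t$ instances have $\GC=O(t)$. Apply Theorem~\ref{thm:upper} with $k=\lceil1/\epsilon\rceil$.
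\end{proof}

\section{Discussion}

The bound $O(\GC+\dil)$ that \cite{CMP21} attains for jobs with small states does not extend to black-box scheduling of all I/O efficient jobs, even with an additive $t$. The loss is very small, however. For amortized complexity, this means that a constant cost per instance needs only a short queue: for MIS, $\log\log\Delta\cdot(\log\log n)^\epsilon$ instances suffice.

Theorem~\ref{thm:lower} is a statement about Definition~\ref{def:bb}. It says nothing about schedulers that code messages or analyze the protocols in advance, and it would be interesting to know whether either helps. Theorem~\ref{thm:upper} uses the unlimited local computation of the model when it resamples private coins. For deterministic jobs, and for jobs whose coins fit into the input, a host simply reruns its nodes. We leave open the optimal overhead of deterministic schedulers for jobs with large states.

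\end{document}
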